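# Multicommodity Production Planning on Arbitrary Networks: A Characterization of Substitutes and Complements

Claude

*Autonomous unpublished manuscript*

We determine all pairs of substitutes and complements in the convex-cost multicommodity flow problem on an arbitrary network, when every arc may carry a convex cost for each product and for the total of the products. Earlier characterizations cover the dynamic production planning graph and other suspension tree graphs, on which the problem reduces to a single-commodity flow. The general answer takes one form for two products, a second for three, and a third for four or more. We also allow several nonproportional weighted totals that together link all products, each of which may carry a cost on every arc. For two products we again solve the problem on every network. For three or more products, we show that the production planning problem with at least two such totals and at least four periods has no pair of distinct substitutes or complements.

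*Keywords*: multicommodity flows; convex costs; conformality; monotone comparative statics; series-parallel networks; production planning

## 1. Introduction

This paper extends the qualitative analysis of multicommodity production planning from a single facility to an arbitrary network of plants, machines, warehouses, and markets. There are $\kappa\ge2$ products, which interact through convex costs on their total flow in each arc. We ask when a cost change for one activity moves the optimal level of another in a direction that can be predicted without knowing the cost functions. Such a pair of activities is called *conformal*.

As an illustration, suppose that the products pass through a line of stages, each with two machines of limited capacity, and that one machine becomes cheaper for product 1. Could the *other* machine at that stage end up processing more of product 1? Does the answer depend on the length of the line, or on the number of products?

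It depends on both. With at most three products, or at most three stages, such an increase is never needed. With four products and four stages, there are convex costs under which it occurs in the unique optimal schedule.

For one commodity, Granot and Veinott (1985) showed that predictions of this kind are governed by the orientations of two arcs in the simple cycles containing them. Gautier et al. (1998) extended that theory to separable convex programs with linear constraints; see also Provan (1987). What remains, for a given model, is to identify its conformal pairs.

The closest work is that of Ciurria-Infosino et al. (2014, 2015). The 2015 paper identifies the conformal pairs of the dynamic multicommodity production planning problem. The 2014 paper treats suspension tree graphs, which become trees when one node is removed. Both rely on a transformation to a single-commodity problem (Evans 1978, Soun and Truemper 1980). That method cannot reach general graphs, because their multicommodity constraint matrices need not be unimodular (Truemper and Soun 1979). To our knowledge, no characterization for general graphs was available, even for two products.

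Theorem 1 below gives one for every graph and every $\kappa\ge2$. It contains Theorem 1 of Ciurria-Infosino et al. (2015) as a special case and, like that theorem, allows an aggregate cost on every arc. Theorem 2 relaxes a second assumption of that work, namely that there is only one aggregate. It covers two products on every graph, and any number of products in the planning problem with at least four periods.

The network classes that appear are familiar from routing games. They are the series-parallel networks (Duffin 1965), the extension-parallel networks (Holzman and Law-Yone 2003, Milchtaich 2006), and series compositions of the latter (Acemoglu et al. 2018). That literature asks different questions, such as whether equilibria are unique (Bhaskar et al. 2015), whether loads grow with demand (Cominetti et al. 2023), and whether an improvement can raise equilibrium costs (Chen et al. 2026). Our proofs translate series and parallel composition into intersection and sum of subspaces, in the spirit of Anderson and Duffin (1969).

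We set up the model in §2. One aggregate is treated in §3 and several in §4, and §5 discusses the results and their limits. The appendix contains the proofs.

## 2. Minimum Convex-Cost Multicommodity Planning on a Network

### 2.1. Formulation

**2.1.1. Decision Variables and Constraints.** Let $G$ be a directed graph without loops; parallel arcs are allowed. Graph-theoretic terms refer to the underlying undirected graph. The problem separates over the blocks of $G$, so we assume that $G$ is *2-connected*: it has at least two arcs and no isolated nodes, and any two arcs lie on a common simple cycle.

Each of the $\kappa\ge2$ products, or *primitive commodities*, satisfies flow conservation with given node supplies. Let $\xi_a\in\mathbb R^\kappa$ list their flows in arc $a$. There are also $\rho\ge1$ *aggregate commodities*, and $\mathcal K$ denotes the set of all $m=\kappa+\rho$ commodities. Commodity $k$ has a weight vector $\omega_k\in\mathbb R^\kappa$, which is the $k$th unit vector if $k$ is primitive. The level of the *activity* $(a,k)$ is
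$$x_a^k=\omega_k\cdot\xi_a .$$
The resulting vector $x$ is a *schedule*.

We assume throughout that the weight vectors are nonzero and pairwise nonproportional. We also assume that they are *connected*, meaning that they cannot be divided into two nonempty groups whose spans meet only in $0$. These assumptions lose nothing, since proportional commodities can be merged and disconnected groups give separate problems. In the *standard model*, $\rho=1$ and the aggregate is the sum of the products.

The *planning graph* $G_n$ has nodes $0,1,\dots,n$. For each period $i$ it has a production arc $p_i$ from $0$ to $i$ and a sales arc $s_i$ from $i$ to $0$. For $i<n$ it has an inventory arc $h_i$ from $i$ to $i+1$. The standard model on $G_n$ is the problem of Ciurria-Infosino et al. (2015).

**2.1.2. Costs and Parameters.** Each activity $\alpha$ has a convex cost $c_\alpha(x_\alpha)$ with values in $\mathbb R\cup\{+\infty\}$, so bounds are part of the costs. An *optimal* schedule has finite and minimum total cost. To study a change at activity $\beta$, we let its cost $c_\beta(x_\beta,t)$ depend on a real parameter $t$ and assume that it is submodular in $(x_\beta,t)$. An increase in $t$ may represent a lower marginal cost or a higher bound.

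### 2.2. Reduction to Vector-Valued Circulations

Put
$$W=\{(\omega_k\cdot\xi)_{k\in\mathcal K}:\xi\in\mathbb R^\kappa\}.$$
The difference of two schedules assigns to each arc $a$ a vector $y_a\in W$, and these vectors are conserved at every node. Let $L$ be the space of all such *$W$-valued circulations*. The schedules form a translate of $L$.

A nonzero vector of $L$ is *elementary* if its support is minimal. It is then determined by its support up to a scalar. Every $y\in L$ is a sum of elementary vectors whose nonzero coordinates have the same strict signs as the corresponding coordinates of $y$ (Rockafellar 1969). We call such a sum a *conforming decomposition*.

## 3. Qualitative Results: One Aggregate Commodity

We begin with the graph-theoretic terms needed to state the result. Arcs $a$ and $b$ are *in series* if $a=b$ or deleting both disconnects $G$. In that case $y_b=\pm y_a$ on $L$, with a fixed sign.

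A *two-terminal network* is a graph with distinct terminals $o,d$ that becomes 2-connected when an arc $od$ is added. An example is $G-a$, with the ends of $a$ as terminals. A *through arc* is one that lies on every path between the terminals. We write $N\cdot N'$ for series composition, $N\parallel N'$ for parallel composition, and $e$ for a single arc.

A network is *series-parallel* (SP) if it can be built from single arcs by these two operations. It is *extension-parallel* (EP) if this can be done so that every series composition has a single arc as one of its two parts. The graph $G$ is called SP if $G-a$ is SP. This does not depend on $a$ and is equivalent to the absence of a $K_4$ minor (Duffin 1965).

Every SP network $N$ is a series composition of single arcs and parallel compositions. We call the latter its *stages*, and define
$$\mu(N)=\begin{cases}\text{the number of stages of }N,&\text{if every stage is EP},\\ \infty,&\text{otherwise.}\end{cases}$$
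Thus $\mu(N)=0$ exactly for paths, and $\mu(N)\le1$ exactly for EP networks.

Finally, a *splitting* of $G$ for arcs $a,b$ is a representation
$$G=N_a\parallel N_b\parallel N_c$$
by three two-terminal networks, in which $a$ is a through arc of $N_a$ and $b$ is a through arc of $N_b$. When all three are SP, we write $\mu_a,\mu_b,\mu_c$ for their values of $\mu$, and name $a,b$ so that $\mu_a\ge\mu_b$.

### 3.1. Substitutes and Complements in Arbitrary Networks

Activities $\alpha,\beta$ are *complements* (respectively, *substitutes*) if $y_\alpha y_\beta\ge0$ (respectively, $\le0$) for every elementary $y\in L$. They are *conformal* if they are one or the other. For the standard model on $G_n$, the space $L$ is the circulation space of the rolodex graph of Ciurria-Infosino et al. (2015). Its elementary vectors correspond to simple cycles, so this definition agrees with theirs.

**Theorem 1 (Characterization of Conformality in an Arbitrary Network).** *Consider the standard model with $\kappa\ge2$ products on a 2-connected graph $G$. Distinct activities $(a,k)$ and $(b,\ell)$ are conformal if and only if one of the following holds.*

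(i) *$k=\ell$, and $a$ and $b$ are in series.*

(ii) *$k\ne\ell$, $a$ and $b$ are in series, $G$ is SP, and either $\kappa=2$ or $G-a$ is EP.*

(iii) *$k=\ell$, $G$ has a splitting for $a,b$ into three SP networks, and*

- *$\kappa=2$; or*
- *$\kappa=3$, $\mu_a\le1$, and $\mu_c<\infty$; or*
- *$\kappa\ge4$, $\mu_a\le1$, and $\mu_a+\mu_c\le2$.*

In (i) and (iii), the activities are complements if a simple cycle through $a$ and $b$ orients them alike, and substitutes otherwise. In (ii) with $a=b$, two products are substitutes, whereas a product and the aggregate are complements.

The conditions are easy to test. The appendix finds the splitting, when one is needed, from the blocks of $G-a-b$, and the rest is series and parallel reduction. The earlier characterization follows at once.

**Corollary 1 (The Planning Graph; Ciurria-Infosino et al. 2015, Theorem 1).** *In the standard model on $G_1$, all pairs are conformal. On $G_n$ with $n\ge2$, distinct activities are conformal exactly when they involve one commodity and two arcs meeting at a node $i\ne0$; or one production or sales arc; or, if $\kappa=2$, one inventory arc.*

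### 3.2. Monotonicity of Optimal Schedules

Conformality is both sufficient and necessary for a prediction that holds for all costs. This principle is due to Granot and Veinott (1985) and Gautier et al. (1998). We include a short proof of the version used here.

**Proposition 1 (Monotonicity).** *Distinct activities $\alpha,\beta$ are complements (respectively, substitutes) if and only if the following holds for all supplies and all costs as in §2.1.2. Whenever $t<t'$, $x$ is optimal at $t$, and an optimum exists at $t'$, some optimal $x'$ at $t'$ satisfies $x'_\alpha\ge x_\alpha$ (respectively, $x'_\alpha\le x_\alpha$).*

### 3.3. Applications

**Example 1 (Parallel Machines in a Flow Line).** Let $G$ consist of $r$ pairs of parallel arcs in series and a return arc. For $r\ge3$ this is not a suspension tree graph. The two machines at a stage give a splitting with $\mu_a=\mu_b=0$ and $\mu_c=r-1$.

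- With two or three products, a product's loads on the two machines are substitutes for every $r$.
- With four or more products, they are substitutes if and only if $r\le3$.

**Example 2 (Owned and Rented Warehouses).** In $G_n$, $n\ge2$, replace each inventory arc by two parallel arcs, one for each warehouse. The graph remains SP, but $G-p_i$ is no longer EP.

- With two products, their production levels in a period remain substitutes, and each is a complement of total production.
- With three or more products, both conclusions fail.
- If the second warehouse is available in one period only, a product's inventories in the two warehouses are substitutes for every $\kappa$. Here $\mu_a=0$ and $\mu_c=2$.

**Example 3 (A Repeating Seasonal Plan).** Add to $G_n$, $n\ge3$, an inventory arc from period $n$ to period 1. The graph has a $K_4$ minor and no distinct arcs in series. Hence this one arc destroys every conformal pair of distinct activities, even for two products.

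## 4. Qualitative Results with Several Aggregate Commodities

Several aggregates arise when products consume two resources in different proportions, or when there are costs for product families as well as for the total.

When $\kappa=2$, call distinct commodities $k,\ell$ *adjacent* if $\det(\omega_j,\omega_k)\det(\omega_j,\omega_\ell)$ has the same sign for all $j\ne k,\ell$. Equivalently, $\mathbb R\omega_k$ and $\mathbb R\omega_\ell$ are consecutive in the cyclic order of the lines $\mathbb R\omega_j$.

**Theorem 2 (Characterization of Conformality with Several Aggregates).** *Suppose that $\rho\ge2$ and that the weight vectors are nonzero, pairwise nonproportional, and connected.*

(i) *Let $\kappa=2$ and let $G$ be 2-connected. Distinct activities $(a,k)$ and $(b,\ell)$ are conformal if and only if $a,b$ are in series and, in case $k\ne\ell$, $G$ is SP and $k,\ell$ are adjacent.*

(ii) *Let $\kappa\ge3$ and $G=G_n$ with $n\ge4$. Then no two distinct activities are conformal.*

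**Example 4 (Weight and Volume).** Suppose that on $G_n$ two products have total weight $2x^1+x^2$ and total volume $x^1+2x^2$, and that both totals may be limited or costed in every arc. The following hold in each arc.

- The two products are substitutes.
- Product 1 and weight are complements, as are weight and volume, and volume and product 2.
- Product 1 and volume are not conformal, nor are product 2 and weight.

Moreover, if $n\ge2$, no two activities on different arcs are conformal.

## 5. Summary and Discussion

Theorem 1 and Proposition 1 determine, for every network, which one-parameter changes in the standard model have a predictable effect on a given activity. Apart from one commodity on arcs in series, a prediction requires a series-parallel graph. The set of conformal pairs can shrink when a third product is added (Example 2) and again when a fourth is added (Example 1). The conditions do not change after that. Theorem 2(ii) shows that a single aggregate is essential in the planning problem with at least three products and four periods.

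Two questions are not settled here. The first concerns models in which some aggregate costs are known to vanish, as in §4 of Ciurria-Infosino et al. (2015). Our positive conclusions remain valid there, but further predictions may become possible. The second is the case $\kappa\ge3$, $\rho\ge2$ on series-parallel graphs not covered by Theorem 2(ii).

## Appendix

**Proof of Proposition 1.** We treat complements; substitutes are analogous. Let $x''$ be optimal at $t'$. In a conforming decomposition of $x''-x$, let $w$ be the sum of the terms with positive $\beta$-coordinate, and let $w'$ be the sum of the others. Then $w_\alpha\ge0$. For $\gamma\ne\beta$ we have $w_\gamma w'_\gamma\ge0$, so convexity gives
$$c_\gamma(x_\gamma+w_\gamma)+c_\gamma(x_\gamma+w'_\gamma)\le c_\gamma(x''_\gamma)+c_\gamma(x_\gamma).$$
We also have
$$c_\beta(x_\beta+w_\beta,t')+c_\beta(x_\beta+w'_\beta,t)\le c_\beta(x''_\beta,t')+c_\beta(x_\beta,t).$$
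Indeed, if $x''_\beta\ge x_\beta$, then $w'_\beta=0$ and equality holds. Otherwise $w=0$ and the inequality is submodularity. Summing and using the optimality of $x$ at $t$ shows that $x'=x+w$ is optimal at $t'$.

Conversely, let $y$ be elementary with $y_\beta=1$ and $y_\alpha<0$. Take zero supplies, force the activities outside the support of $y$ to zero, put $c_\beta=(x_\beta-t)^2$, and let all other costs vanish. The unique optimum is $ty$, whose $\alpha$-coordinate strictly decreases in $t$. $\square$

### A.1. Signs and Attainable Subspaces

A pair $\alpha,\beta$ *has sign* $+$ (respectively, $-$) if some elementary vector has $y_\alpha y_\beta>0$ (respectively, $<0$). Thus it fails to be conformal exactly when it has both signs. Reversing an arc or rescaling a commodity does not affect conformality.

A *restriction* of a subspace is obtained by requiring some coordinates to vanish. A *positive* (respectively, *negative*) *line* in $\mathbb R^2$ is the span of $(1,\lambda)$ with $\lambda>0$ (respectively, $\lambda<0$). We write $\langle z\rangle$ for the span of $z$.

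**Lemma 1.** *A pair has sign $+$ if and only if the projection of some restriction of $L$ on its two coordinates is a positive line. The same holds for sign $-$ and negative lines.*

*Proof.* The restriction to the support of an elementary vector $y$ is $\langle y\rangle$. Conversely, every restriction is spanned by elementary vectors of $L$. If its projection is a line, one of these has nonzero projection. $\square$

Suppose that $L'$ arises from $L$ by setting some coordinates to zero and discarding others, while keeping $\alpha,\beta$. Every restriction of $L'$ is the image of a restriction of $L$, so every sign in $L'$ is a sign in $L$. Deleting an arc sets its coordinates to zero, and contracting it discards them. Hence *a pair that is not conformal in a minor of $G$ is not conformal in $G$*.

Now assign a restriction of $W$ to each arc of a two-terminal network $N$. Consider the $W$-valued flows from $o$ to $d$ whose vector on each arc lies in the assigned restriction. Their values form a subspace of $W$, which we say $N$ *attains*. Flow conservation gives the following rules.

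- A single arc attains exactly the restrictions of $W$.
- As $S,S'$ range over the subspaces attained by $N,N'$, the network $N\cdot N'$ attains exactly the spaces $S\cap S'$, and $N\parallel N'$ exactly the spaces $S+S'$.
- A network attains whatever its minors attain. Here minors keep the terminals distinct; assign $0$ to deleted arcs and $W$ to contracted ones.

Lemma 1 now yields two tests.

**Test A.** Circulations in $G$ correspond to flows of value $y_a$ in $a\cdot(G-a)$. So $(a,k),(a,\ell)$ has sign $+$ (respectively, $-$) exactly when $a\cdot(G-a)$ attains a subspace whose projection on $k,\ell$ is a positive (respectively, negative) line.

**Test B.** Given a splitting, orient $a$ and $b$ from $o$ toward $d$. The values of the flows in the three networks sum to zero, and the first two are $y_a$ and $y_b$. So $(a,k),(b,\ell)$ has sign $+$ (respectively, $-$) exactly when $N_a,N_b,N_c$ attain subspaces $S_a,S_b,S_c$ for which
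$$\{(f_k,g_\ell): f\in S_a,\ g\in S_b,\ f+g\in S_c\}\tag{1}$$
is a positive (respectively, negative) line.

If $k=\ell$, sign $-$ always occurs in Test B. Take $S_c=0$ and $S_a=S_b=\langle z\rangle$, where $z$ is an elementary vector of $W$ with $z_k\ne0$. In this case, therefore, the pair is conformal exactly when (1) is never a positive line.

### A.2. Two Lemmas for the Standard Model

Let $\Delta$ be a triangle together with an arc $a$ parallel to one side and an arc $b$ parallel to another.

**Lemma 2.** *If $a,b$ are not in series, then $G$ has a splitting for $a,b$, or has $\Delta$ as a minor with $a,b$ in the indicated positions.*

*Proof.* The graph $H=G-a-b$ is connected. Its blocks are its cut arcs and its maximal 2-connected subgraphs. Joining each block to each of its nodes gives a tree. Let $P_a$ be the path in this tree between the ends of $a$, and define $P_b$ likewise.

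*Case 1: some block $B$ lies on both paths, with different pairs of neighbors on them.* Contract the arcs of $H$ outside $B$ and delete loops. Then $a$ and $b$ join different pairs $\{u,w\}$ and $\{u',w'\}$ of nodes of $B$. Label them so that $u\notin\{u',w'\}$ and $u'\notin\{u,w\}$. Since $B$ is 2-connected, every component of $B-\{u,u'\}$ is adjacent to both $u$ and $u'$.

There is a simple cycle $C$ of $B$ through $u,u'$ that meets the components containing $w$ and $w'$. If these components differ, take a $u$–$u'$ path through each. If they are one component $X$, take a $u$–$u'$ path through $X$ and another avoiding $X$. If no such path avoids $X$, take any simple cycle through $u,u'$.

Within these components, contract a spanning forest in which each tree has exactly one node of $C$. Delete everything except $C,a,b$. Now $w,w'$ lie on $C-\{u,u'\}$. Contract arcs of $C$ until only the ends of $a$ and $b$ remain. If four nodes remain, contract one more arc of $C$ that joins an end of $a$ to an end of $b$. The result is $\Delta$.

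*Case 2: every common block has the same neighbors on both paths.* Let $\gamma_a$ be the unit circulation formed by $a$ and a path in $H$. That path uses only blocks of $P_a$. Define $\gamma_b$ likewise. For any real circulation $v$, the vector $v-v_a\gamma_a-v_b\gamma_b$ is a sum of circulations in the blocks of $H$.

If some block were on neither path, the part of every circulation on that block would be a circulation. If no block were on both, the same would hold for the part on $a$ and the blocks of $P_a$. Both conclusions are impossible, because some simple cycle has arcs inside and outside the set in question.

Hence every block is on one of the paths, and $P_a\cap P_b$ is a path containing a block. By the case assumption, its ends are nodes $o\ne d$ of $G$. Let $N_c$ consist of the common blocks. Let $N_a$ consist of $a$ and the other blocks of $P_a$, and define $N_b$ likewise. Because $P_a\cup P_b$ lies in a tree, these networks meet only at $o,d$. They form a splitting. $\square$

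For the rest of §A.2 and §A.3, consider the standard model and reverse the sign of the aggregate. Then
$$W=\{z\in\mathbb R^m:z_1+\dots+z_m=0\},\qquad m=\kappa+1,$$
and all commodities play the same role. Vectors with fewer than $m$ entries are padded with zeros.

For disjoint sets $J_1,\dots,J_r\subseteq\mathcal K$, the *partition subspace* $[J_1|\cdots|J_r]$ consists of the vectors that vanish outside these sets and sum to zero on each of them. The restrictions of $W$ are the spaces $[J]$. Put $D=e\parallel e$.

**Lemma 3.**

(a) *An EP network attains only partition subspaces. If $m=3$, an SP network attains only spaces $[J]$.*

(b) *The intersection of two partition subspaces is spanned by vectors with entries in $\{0,\pm1\}$.*

(c) *If $m=4$, an intersection of any number of partition subspaces is a partition subspace or is spanned by one vector with entries $\pm1$.*

(d) *If $S,S'$ are partition subspaces, every integer vector of $S+S'$ is the sum of an integer vector of $S$ and one of $S'$.*

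(e) *A network that is not SP attains $\langle(2,-1,-1)\rangle$.*

(f) *An SP network that is not EP has the minor $D\cdot D$ and, if $m\ge4$, attains $\langle(1,1,-1,-1)\rangle$. If $\mu(N)=\infty$, then $N$ has the minor $(D\cdot D)\parallel e$.*

*Proof.* (a) A partition subspace is spanned by the differences of unit vectors within its sets. So a sum of partition subspaces is again one, obtained by merging overlapping sets. Also,
$$[J]\cap[J_1|\cdots|J_r]=[J\cap J_1|\cdots|J\cap J_r].$$
The first claim follows by induction. If $m=3$, the spaces $[J]$ are $0$, three lines, and the plane $W$. This family is closed under sums and intersections.

(b) Add singletons so that both collections partition $\mathcal K$. Form a bipartite graph on the sets of the two partitions, with an arc for each $j\in\mathcal K$ from its set in the first to its set in the second. The intersection is the circulation space of this graph, which is spanned by cycle vectors.

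(c) Within $W$, the intersection is defined by equations $z_i=0$ and $z_i+z_j=0$. If an equation of the first kind occurs, each equation of the second kind reduces to one of the first, and we get a space $[J]$. Otherwise the equations are equivalent to some of $z_1+z_j=0$, $j=2,3,4$. Exactly two of these define a line spanned by a $\pm1$ vector. Any other number of them defines a partition subspace.

(d) Join two commodities if they share a set of $S$ or of $S'$. An integer vector of $S+S'$ sums to zero on each component of this graph. It is therefore an integer combination of the differences of unit vectors along a spanning forest. Each such difference lies in $S$ or in $S'$.

(e) A two-terminal network that is not SP has as a minor the Wheatstone network, with arcs $ou,ov,uv,ud,vd$ (Duffin 1965, Milchtaich 2006). Assign $[12]$ to $ou$ and $vd$, $[13]$ to $ov$ and $ud$, and $[23]$ to $uv$. Put $f=(1,-1,0)$ and $g=(1,0,-1)$. Conservation at $u,v$ holds exactly when these three groups of arcs carry $\lambda f$, $\lambda g$, and $\lambda(f-g)$ for some $\lambda$. The value is $\lambda(f+g)=\lambda(2,-1,-1)$.

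(f) Every stage has the minor $D$, so two stages give $D\cdot D$. A stage that is not EP has the form $N'\parallel N''$ with $N'$ not EP. By induction on the number of arcs, it has the minor $(D\cdot D)\parallel e$, and hence $D\cdot D$. Finally, $D\cdot D$ attains $[13|24]\cap[14|23]=\langle(1,1,-1,-1)\rangle$. $\square$

### A.3. One Aggregate Commodity

**Proof of Theorem 1.** *Step 1: arcs in series.* If $k=\ell$, the two coordinates agree up to a fixed sign, so the pair is conformal. If $k\ne\ell$, we may take $b=a$ and use Test A. The space $[k\ell]$ gives sign $-$.

A partition subspace cannot project onto a positive line, since no difference of unit vectors has two nonzero entries of the same sign. By Lemma 3(a), the pair is therefore conformal under (ii). If (ii) fails, Lemma 3(e) or (f), after a permutation of the commodities, supplies an attained line with $z_k=z_\ell\ne0$. This gives sign $+$.

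From now on $a,b$ are not in series, so Lemma 2 applies.

*Step 2: distinct commodities.* Both outcomes of Lemma 2 have the minor $a\parallel b\parallel e$. Let $k=1$ and $\ell=2$, and apply Test B to this minor. The choice $(S_a,S_b,S_c)=([12],[12],0)$ gives $g_2=f_1$. The choice $([13],[23],[12])$ gives $g_2=-f_1$. Both signs occur.

From now on $k=\ell=1$.

*Step 3: the minor $\Delta$.* Let $a',b'$ be the sides parallel to $a,b$, and let $c$ be the third side. Orient all arcs the same way around the triangle, so that
$$y_a+y_{a'}=y_b+y_{b'}=y_c.$$
Assign $[23]$ to $c$, $[12]$ to $a$, and $[13]$ to $a'$. Assigning $[12]$ to $b$ and $[13]$ to $b'$ gives the line $y_b^1=y_a^1$. Exchanging these last two assignments gives the line $y_b^1=-y_a^1$. So the pair is not conformal if $G$ has this minor.

It remains to prove, for any given splitting, that (1) is never a positive line if and only if the conditions in (iii) hold.

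*Step 4: sufficiency.* Under (iii), $S_a$ and $S_b$ are partition subspaces by Lemma 3(a). Suppose that (1) is a positive line. We claim that
$$T=(S_a+S_b)\cap S_c$$
is spanned by $\{0,\pm1\}$ vectors. There are three cases.

- If $\kappa=2$ or $\mu_c\le1$, then $S_c$ is a partition subspace, and Lemma 3(b) applies.
- If $\kappa=3$ and $\mu_c<\infty$, then $S_c$ is an intersection of partition subspaces. By Lemma 3(c), either Lemma 3(b) applies or $T$ lies in a line spanned by a $\pm1$ vector.
- Otherwise $\mu_a=\mu_b=0$ and $\mu_c=2$. Then $S_a=[J]$ and $S_b=[J']$. Since (1) is a positive line, $1\in J\cap J'$, so $S_a+S_b=[J\cup J']$. The space $S_c$ is an intersection of two partition subspaces, and intersecting one of them with $[J\cup J']$ leaves a partition subspace. Again Lemma 3(b) applies.

Since (1) is a positive line, the first coordinate does not vanish on $T$. By the claim, $T$ contains an integer vector $z$ with $z_1=1$. By Lemma 3(d), $z=f+g$ with integer vectors $f\in S_a$ and $g\in S_b$. Then $(f_1,g_1)$ is a nonzero integer point of a positive line, so $|f_1+g_1|\ge2$. This contradicts $z_1=1$.

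*Step 5: necessity.* Suppose that the conditions in (iii) fail. After exchanging $a,b$ if necessary in the first row, some row of Table 1 applies. For $m\ge5$, let
$$Y=[125|34]\cap[135|24]=\{z\in[12345]:z_2=z_3=-z_4\}.$$
The network $D\cdot D$ attains $Y$, and $D\cdot D\cdot D$ attains
$$Y\cap[123|45]=\langle(2,-1,-1,1,-1)\rangle.$$
The network $D$ attains $[12|45]$. The other subspaces in the table are attained by a single arc or by Lemma 3(e) and (f).

**Table 1. Subspaces Giving Sign $+$ in the Standard Model**

| Case | $S_a$ | $S_b$ | $S_c$ | $f$ | $g$ |
|---|---|---|---|---|---|
| $N_a$ not SP | $\langle(1,1,-2)\rangle$ | $[12]$ | $[13]$ | $(1,1,-2)$ | $(1,-1,0)$ |
| $N_c$ not SP | $[12]$ | $[13]$ | $\langle(2,-1,-1)\rangle$ | $(1,-1,0)$ | $(1,0,-1)$ |
| $\kappa\ge3$, $\mu_a\ge2$ | $\langle(1,1,-1,-1)\rangle$ | $[12]$ | $[134]$ | $(1,1,-1,-1)$ | $(1,-1,0,0)$ |
| $\kappa\ge3$, $\mu_c=\infty$ | $[13]$ | $[14]$ | $\langle(1,1,-1,-1)\rangle+[12]$ | $(1,0,-1,0)$ | $(1,0,0,-1)$ |
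| $\kappa\ge4$, $3\le\mu_c<\infty$ | $[1245]$ | $[13]$ | $\langle(2,-1,-1,1,-1)\rangle$ | $(1,-1,0,1,-1)$ | $(1,0,-1,0,0)$ |
| $\kappa\ge4$, $\mu_a=1$, $\mu_c=2$ | $[12]+[45]$ | $[13]$ | $Y$ | $(1,-1,0,1,-1)$ | $(1,0,-1,0,0)$ |

In each row, the solutions of $f\in S_a$, $g\in S_b$, $f+g\in S_c$ are exactly the multiples of the displayed pair, and $f_1=g_1=1$. Thus (1) is a positive line. $\square$

**Proof of Corollary 1.** The two arcs of $G_1$ are in series, so (i) or (ii) applies. Let $n\ge2$. Every cut then has at least three arcs, so no distinct arcs are in series.

With terminals $0$ and $i$, the graph $G_n$ is the parallel composition of $p_i$, $s_i$, and one or two *sides*, formed by the earlier and the later periods. A side with one period is $e\cdot D$. A side with $r+1$ periods is $e\cdot(D\parallel N)$, where $N$ is a side with $r$ periods. Hence sides are EP, and the only through arc of a side is its inventory arc at $i$. It follows that $G_n-p_i$ and $G_n-s_i$ are EP, whereas $G_n-h_i$ is SP with two stages. This settles (ii).

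The terminals of a splitting are joined by three internally disjoint paths. Since $G_n-0$ is a path, at least two of these contain node $0$, which must therefore be a terminal. If the other terminal is $i$, each network of the splitting is a union of the pieces just listed. A union with a through arc is a single piece. So a splitting exists exactly when $a,b$ meet at a node $i\ne0$. Its three networks are then EP, and (iii) holds. $\square$

### A.4. Several Aggregate Commodities

A *minor* of the family of weight vectors is obtained by dropping vectors and by projecting along vectors, that is, passing to the quotient by their span. Dropping $\omega_j$ discards the coordinates of commodity $j$, and projecting along it sets them to zero. So a pair that is not conformal for a minor of the weights is not conformal for the original weights.

A *circuit* is a minimal linearly dependent subfamily. We use two standard facts about connected families (Oxley 2011). First, any two members lie in a common circuit. Second, for any basis, the graph joining each nonbasic vector to the basic vectors in its expansion is connected.

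**Lemma 4.** *Let $k\ne\ell$.*

(a) *The weights have a minor containing $k,\ell$ that is, up to scaling, the standard model with two products.*

(b) *If $\kappa\ge3$ and $\rho\ge2$, they have a minor $F$ containing $k,\ell$ that consists of five nonzero, pairwise nonproportional vectors in $\mathbb R^3$, no four coplanar. Moreover, either $F$ has a minor containing $k$ that consists of four pairwise nonproportional vectors in a plane, or $F$ can be scaled and numbered so that its dependencies are generated by*
$$\omega_0=\omega_1+\omega_2=\omega_3+\omega_4.\tag{2}$$

*Proof.* Take a circuit $C$ containing $k,\ell$. It has at least three members. For (a), drop the vectors outside $C$ and project along all but three members of $C$, keeping $k,\ell$.

For (b), if $|C|=3$, first drop all other vectors in the plane of $C$. This preserves the rank. It also preserves connectedness, since in any separation $C$ lies in one group, to which the dropped vectors could be restored.

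Extend $C-k$ to a basis. There is a nonbasic vector other than $\omega_k$. For $|C|\ge4$ this follows from $m\ge\kappa+2$. For $|C|=3$ it follows from connectedness, because the basis has a member outside $C$. By connectedness again, some such nonbasic vector forms with the basis a circuit $C'$ that meets $C$. The family $X=C\cup C'$ has a two-dimensional space of dependencies. It has at least five members, since $C'$ includes a basic vector outside $C$ when $|C|=3$.

The coefficient of each member of $X$ is a nonzero linear form on the space of dependencies. Group members with proportional forms into classes. The circuits of $X$ are the complements of the classes. The two nonbasic vectors and a member of $C\cap C'$ lie in three different classes. If there are only three classes, at most one is a singleton, because no circuit has two members.

We can therefore choose five members, including $k,\ell$, with at most two from each class. Project along the other members of $X$ to obtain $F$. The dependencies of $F$ are those of $X$ with the other coefficients discarded. Hence $F$ has rank three, all its circuits have at least three members, and each member lies in a circuit. This gives the first assertion.

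If $F$ meets at least four classes, keep four members from distinct classes, including $k$, and project along the fifth. This gives four pairwise nonproportional vectors in a plane. Otherwise the classes of $F$ have sizes $1,2,2$, and scaling its two three-member circuits gives (2). $\square$

**Proof of Theorem 2.** One commodity on arcs in series always gives a conformal pair. By Lemma 4(a) and Theorem 1, any other conformal pair is of one of two types.

- *Type A*: $k\ne\ell$, the arcs are in series, and $G$ is SP. We may take $a=b$.
- *Type B*: $k=\ell$, and $G$ has a splitting for $a,b$.

*Step 1: four vectors in a plane exclude Type B.* Suppose that the weights have a minor consisting of $\omega_k$ and three other vectors in a plane, pairwise nonproportional. In its space $W$, the three lines $\{z_j=0\}$, $j\ne k$, contain nonzero vectors $z,z',z''$ with $z+z'+z''=0$. These are unique up to a common factor, and their $k$th coordinates are nonzero. Two of those coordinates have the same sign. Take the corresponding lines as $S_a,S_b$ and the third as $S_c$. Then (1) is a positive line.

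*Step 2: two products.* Since $m\ge4$, Step 1 excludes Type B. The restrictions of the plane $W$ are $0$, $W$, and the lines $\{z_j=0\}$. They are closed under sums and intersections, so they are exactly the subspaces attained by an SP network. For $j\ne k,\ell$, the sign of $z_kz_\ell$ at a nonzero point of $\{z_j=0\}$ is that of $\det(\omega_j,\omega_k)\det(\omega_j,\omega_\ell)$. Test A now proves (i).

For (ii), replace the weights by the minor $F$ of Lemma 4(b), choosing the second commodity arbitrarily for Type B. Define
$$T_0=e,\qquad T_{r+1}=e\cdot(e\parallel T_r).$$
Each $T_r$ is a minor of $T_{r+1}$. By the proof of Corollary 1, a side with $r$ periods has the minor $T_r$. Since $n\ge4$, every node $i\ne0$ has a side with the minor $T_2$.

*Step 3: Type B in $G_n$.* One network of the splitting has the minor $T_2$. By symmetry we may assume that it is $N_a$ or $N_c$. By Step 1 we may also assume (2), so that
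$$W=\{(z_0;z_1,z_2;z_3,z_4):z_0=z_1+z_2=z_3+z_4\}.$$
By the symmetries of this space, it suffices to treat $k=0$ and $k=3$.

For $i\in\{1,2\}$ and $j\in\{3,4\}$, let $u_{ij}$ have ones in positions $0,i,j$ and zeros elsewhere. Each $\langle u_{ij}\rangle$ is a restriction of $W$. Put
$$v=u_{13}-u_{24}=(0;1,-1;1,-1),\qquad w=v+u_{23}=(1;1,0;2,-1).$$
The networks $D$, $T_1$, and $T_2$ attain, respectively,
$$P=\langle u_{13}\rangle+\langle u_{24}\rangle=\{z_1=z_3\},$$
$$P\cap\{z_0=0\}=\langle v\rangle,\qquad(\langle v\rangle+\langle u_{23}\rangle)\cap\{z_2=0\}=\langle w\rangle .$$
Hence $T_2$ attains all three. In each row of Table 2, the solutions $(f,g)$ in (1) are the multiples of the displayed pair, and $f_k=g_k=1$. This excludes Type B.

**Table 2. Subspaces Giving Sign $+$ for the Weights (2)**

| $k$ | $T_2$ is a minor of | $S_a$ | $S_b$ | $S_c$ | $f$ | $g$ |
|---|---|---|---|---|---|---|
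| 0 | $N_c$ | $\langle u_{14}\rangle$ | $\langle u_{23}\rangle$ | $P$ | $u_{14}$ | $u_{23}$ |
| 0 | $N_a$ | $\langle w\rangle$ | $\langle u_{14}\rangle$ | $\{z_4=0\}$ | $w$ | $u_{14}$ |
| 3 | $N_c$ | $\langle u_{13}\rangle$ | $\{z_1=0\}$ | $\langle w\rangle$ | $u_{13}$ | $w-u_{13}$ |
| 3 | $N_a$ | $\langle v\rangle$ | $\langle u_{23}\rangle$ | $\{z_2=0\}$ | $v$ | $u_{23}$ |

*Step 4: Type A in $G_n$.* If $a$ is a production or sales arc, then $a\cdot(G_n-a)$ has the minor $T_3$. If $a$ is an inventory arc, it has both $T_2$ and $D\cdot D$ as minors. We show that either property yields both signs.

Regard the five weight vectors as points of the projective plane, no four collinear. Identify $W$ with $\mathbb R^3$ through $\xi$, and identify $\langle\xi\rangle$ with the projective line $\{\omega:\omega\cdot\xi=0\}$. The rules of §A.1 then have the following consequences.

- A single arc attains every *base line*, meaning a line through two of the five points.
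- Suppose that $T_r$ attains a line that meets a different base line at $Q$. Then $T_{r+1}$ attains the line joining $Q$ to any of the five points other than $Q$.
- The network $D\cdot D$ attains the line joining any two distinct intersection points of base lines.

Choose affine coordinates $(x,y)$ in which $\omega_k$ and $\omega_\ell$ are the horizontal and vertical points at infinity. The horizontal and vertical lines through each finite point of $F$ are then base lines. For a line of slope $\lambda$, the pair $(\omega_k\cdot\xi,\omega_\ell\cdot\xi)$ is proportional to $(\lambda,-1)$. By Test A, it suffices to attain a line of positive slope and a line of negative slope. We may translate, rescale, reflect, or exchange the axes. Since no four points are collinear, $F$ has two or three finite points.

Suppose that it has three. They do not lie on one horizontal or vertical line, so two of them differ in both coordinates. After a reflection, their base line has positive slope. We are done if some base line has negative slope. Otherwise the three points form a chain in the coordinatewise order. Normalize its ends to $(0,0)$ and $(1,1)$. The middle point is then another point of the unit square, and the line joining it to one of $(0,1)$, $(1,0)$ has negative slope. Both of these corners are intersections of base lines, so $T_1$ attains that line.

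Suppose instead that $F$ has two finite points. Its third point at infinity is a direction of slope $\gamma$, which we may take to be positive. So some base line has positive slope. We are done if the line through the finite points has negative slope. After normalization, two cases remain.

- The finite points are $(0,0)$ and $(1,0)$, and $\gamma=1$. The base lines $y=x$ and $x=1$ meet at $(1,1)$, so $T_1$ attains $y=1$. This line meets $x=0$ at $(0,1)$. Hence $T_2$ attains the line through $(0,1)$ and $(1,0)$, of slope $-1$.
- The finite points are $(0,0)$ and $(1,1)$. Then $D\cdot D$ attains the line through $(0,1)$ and $(1,0)$, which settles inventory arcs. For the other arcs, $T_1$ attains $y=1+\gamma x$. Intersecting with $y=0$ shows that $T_2$ attains $x=-1/\gamma$. Intersecting this with $y=1$ and joining to the origin shows that $T_3$ attains $y=-\gamma x$.

Both signs occur in every case, which proves (ii). $\square$

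## References

Acemoglu D, Makhdoumi A, Malekian A, Ozdaglar A (2018) Informational Braess' paradox: The effect of information on traffic congestion. *Oper. Res.* 66:893–917.

Anderson WN Jr, Duffin RJ (1969) Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26:576–594.

Bhaskar U, Fleischer L, Hoy D, Huang C-C (2015) On the uniqueness of equilibrium in atomic splittable routing games. *Math. Oper. Res.* 40:634–654.

Chen X, Wang C, Yu D (2026) A combinatorial characterization of immunity to the strong Braess paradox. arXiv:2611.20640.

Ciurria-Infosino I, Granot F, Veinott AF Jr (2014) Substitutes, complements and ripples in multicommodity flows on suspension graphs. *Networks* 64:65–75.

Ciurria-Infosino I, Granot D, Granot F, Veinott AF Jr (2015) Multicommodity production planning: Qualitative analysis and applications. *Manufacturing Service Oper. Management* 17:589–607.

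Cominetti R, Dose V, Scarsini M (2023) Monotonicity of equilibria in nonatomic congestion games. arXiv:2308.00434.

Duffin RJ (1965) Topology of series-parallel networks. *J. Math. Anal. Appl.* 10:303–318.

Evans JR (1978) A single-commodity transformation for certain multi-commodity networks. *Oper. Res.* 26:673–680.

Gautier A, Granot F, Zheng H (1998) Qualitative sensitivity analysis in monotropic programming. *Math. Oper. Res.* 23:695–707.

Granot F, Veinott AF Jr (1985) Substitutes, complements and ripples in network flows. *Math. Oper. Res.* 10:471–497.

Holzman R, Law-Yone N (2003) Network structure and strong equilibrium in route selection games. *Math. Social Sci.* 46:193–205.

Milchtaich I (2006) Network topology and the efficiency of equilibrium. *Games Econom. Behav.* 57:321–346.

Oxley J (2011) *Matroid Theory*, 2nd ed. (Oxford University Press, Oxford, UK).

Provan JS (1987) Substitutes and complements in constrained linear models. *SIAM J. Algebraic Discrete Methods* 8:585–603.

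Rockafellar RT (1969) The elementary vectors of a subspace of $R^N$. Bose RC, Dowling TA, eds. *Combinatorial Mathematics and Its Applications* (University of North Carolina Press, Chapel Hill), 104–127.

Soun Y, Truemper K (1980) Single commodity representation of multicommodity networks. *SIAM J. Algebraic Discrete Methods* 1:348–358.

Truemper K, Soun Y (1979) Minimal forbidden subgraphs of unimodular multicommodity networks. *Math. Oper. Res.* 4:379–389.
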